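# The worst-case cost of weak static fields in Heisenberg-limited Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brahmachari, Zhu, Marvian and Tong showed that strong static single-qubit fields suffice to learn a few-qubit Hamiltonian to precision $\epsilon$ in total evolution time $T=O(1/\epsilon)$. They also showed that $\epsilon T$ must grow at least linearly in the inverse field strength. We determine this growth. Suppose that $\|H\|\le\Lambda$, that the field on each qubit is at most $\nu$, and that the evolution is interrupted $o(1/\epsilon)$ times by arbitrary operations. As $\epsilon\to0$, the optimal worst-case value of $\epsilon T$ for one Pauli coefficient of weight $k$ is $(1+\Theta(\Lambda/k\nu))^k$, up to absolute constants and for any number of qubits. Its supremum over $k$ is exponential in $\Lambda/\nu$. For a fixed number of qubits, the optimal power of $\nu$ is attained non-adaptively with product states and single-qubit measurements. For large Gaussian random Hamiltonians, we find a sharp critical field $\|H\|/2n$ for detecting a change in one coefficient when all others are known.

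---

The Heisenberg limit states that learning a Hamiltonian to precision $\epsilon$ takes a total evolution time $T$ of order at least $1/\epsilon$. Free evolution often falls short of this limit, because a change of eigenvalues produces a signal that grows with time, while a change of eigenvectors does not [2,3]. Interleaved gates remove the obstruction [4–6]. With enough of them, any single Pauli coefficient can be learned in time $\tilde O(1/\epsilon)$ [7].

Brahmachari, Zhu, Marvian and Tong [1] showed that static single-qubit fields can replace the gates on $n=O(1)$ qubits. Their analysis takes the field strength $\nu$ to be at least $96\|H\|$, and above a further constant depending on $n$. Shin, Lee, Marvian and Tong [8] extended the approach to lattices, again with fields that dominate the interactions. In the other direction, Ref. [1] proves that a single qubit with $\|H\|=1$ and $\nu<1$ requires $T=\Omega(1/(\nu\epsilon+\epsilon^2))$ when the number $L$ of discrete control operations is $o(1/\epsilon)$. To our knowledge, this is the strongest known lower bound in terms of $\nu$. It leaves open that weak fields always suffice at the modest price of a factor $\|H\|/\nu$.

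In this Letter we show that weak fields do always suffice, but that the worst-case price is exponential in $\|H\|/\nu$. Write $H=\sum_{P\neq I}\lambda_PP$ in the $n$-qubit Pauli basis, assume $\|H\|\le\Lambda$, and set

$$
R=\frac{\Lambda}{\nu},\qquad K_k=\Big(1+\frac{3R}{k}\Big)^k .
$$

**Theorem 1.** *Let $\nu>0$, $0<\epsilon\le\Lambda$ and $0<\delta\le1/3$. The following tasks can be solved with probability at least $1-\delta$, using static single-qubit fields of strength $\nu$ along the coordinate axes and $L=O_{n,R}(\log^2(\Lambda/\epsilon\delta))$ discrete control operations.*

1. *Any one coefficient $\lambda_P$ of weight $k$ can be learned to precision $\epsilon$, with all other coefficients unknown, in time $T\le CK_k\,\epsilon^{-1}\log(1/\delta)$. The constant $C$ is absolute. The protocol is adaptive and uses an ancilla and entangling operations.*
2. *If all terms of $H$ have weight at most $k$, all coefficients can be learned to $\ell^2$-error $\epsilon$ in time $T=O_n(K_k\,\epsilon^{-1}\log(1/\delta))$. The experiments are non-adaptive and use product states and single-qubit measurements. They tolerate state preparation and measurement (SPAM) errors below a threshold that depends only on $n$.*

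Our second result shows that part 1 is optimal, up to constant factors in the time and in the field strength.

**Theorem 2.** *Fix $n$, $\Lambda$, $\nu$ and any Pauli operator $P$ of weight $k\ge1$. Suppose that, for every $H$ with $\|H\|\le\Lambda$, a protocol learns $\lambda_P$ to precision $\epsilon$ with probability at least $2/3$. It may use static single-qubit fields of strength at most $\nu$ in any direction, and $L=o(1/\epsilon)$ arbitrary, adaptively chosen discrete control operations. Then*

$$
\liminf_{\epsilon\to0}\ \epsilon T\ \ge\ \frac1{30}\Big(1+\frac{R}{30k}\Big)^k .
$$

*This holds even if $H$ is promised to act only on the support of $P$.*

The case $k=1$ recovers the linear prefactor of Ref. [1]. For larger $k$, the two theorems have three consequences in the limit $\epsilon\to0$ with $L=o(1/\epsilon)$.

- Learning a general $n$-qubit Hamiltonian, the task of Ref. [1], takes worst-case time $\Theta_n((1+R)^n/\epsilon)$. The linear bound is therefore unattainable already for two qubits.
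- Over all $n$ and $P$, the worst-case prefactor for one coefficient lies between $e^{R/30}/30$ and $O(e^{3R})$. It is bounded independently of system size at every fixed ratio $\nu/\Lambda$.
- Every coefficient has a worst-case prefactor polynomial in $n$ if and only if $\nu=\Omega(\Lambda/\log n)$.

The instances behind Theorem 2 are specially designed. Typical Hamiltonians also become hard, and they do so abruptly. Let $W$ have independent Gaussian Pauli coefficients of mean zero and variance $4^{-n}$. This is the Gaussian unitary ensemble (GUE), whose identity coefficient only contributes a global phase. The Hamiltonian $H=\Lambda W/2$ has norm $(1+o(1))\Lambda$ with high probability.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $\nu_c=\Lambda/2n$. With probability tending to one as $n\to\infty$, the Hamiltonian $H=\Lambda W/2$ has the following properties for every Pauli operator $P$ of weight $k\ge1$. The task is to distinguish $H$ from $H+\epsilon P$ with success probability $2/3$, where $H$ is known.*

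1. *If $\nu\le(1-\gamma)\nu_c$, every protocol with $L=o(1/\epsilon)$ satisfies*
$$
\liminf_{\epsilon\to0}\epsilon T\ \ge\ c_\gamma\min\Big\{\sum_{j=0}^{k}\binom nj,\ 2^{n/13}\Big\}.
$$
2. *If $\nu\ge(1+\gamma)\nu_c$ and $\epsilon$ is sufficiently small, one evolution of duration at most $C_\gamma/\epsilon$ suffices, with an entangled input and measurement.*

*The positive constants $c_\gamma$ and $C_\gamma$ depend only on $\gamma$.*

For weight proportional to $n$, the prefactor thus drops from $2^{\Omega(n)}$ to $O(1)$ at $\nu_c$. We outline the arguments below and give full proofs in the Supplemental Material (SM).

*The setup.* A field $B=\sum_j\vec b_j\cdot\vec\sigma_j$ is *admissible* if $|\vec b_j|\le\nu$ for all $j$. A protocol applies at most $L$ evolutions $e^{-i(H+B)t}$ with admissible fields, of total duration at most $T$ on every run. Between evolutions it may apply any operation or measurement to the system and to ancillas. Each field and duration may depend on earlier outcomes. As in Ref. [1], resetting the system or changing the field counts toward $L$.

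*Recovering the coefficients.* Weak fields need not bring any eigenstate close to a product state, so we work with the whole spectrum. For $P=\sigma_1\cdots\sigma_k$, apply the fields $B_s=\nu\sum_{j\le k}s_j\sigma_j$ with $s\in\{\pm1\}^k$, and let $\chi(s)=s_1\cdots s_k$. The classical polarization identity gives

$$
P=\mathbb E_s\,\chi(s)\,f\Big(\frac{H+B_s}{\nu}\Big) \tag{1}
$$

for every $H$ and every polynomial $f$ with leading term $x^k/k!$. It follows that $\lambda_P$ is an explicit function of eigenvalues. Ref. [1] uses a Walsh–Hadamard transform in the limit $\nu\to\infty$, and Ref. [9] uses strong-field moments of the dynamical structure factor. Equation (1) is exact at every field strength.

The main issue is stability. We choose the lower-order terms of $f$ so that eigenvalue errors are amplified by at most $K_k$, in every dimension. For high weights, the choice rests on the fact that each $e^{-iB_st}$ is proportional to $P$ at $t=\pi/2\nu$. A contour integral through this time costs only a factor $4^R$.

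*Learning protocol.* To learn all coefficients, we run constant-precision tomography at doubling times, as in robust phase estimation [10]. To learn one coefficient with an absolute constant, we use a preliminary estimate of $H$ to accumulate the right combination of energy shifts on an ancilla. This step combines time-sharing between sensors [11], randomized compilation [12] and reversal by an estimated Hamiltonian [13].

*Hard instances.* As in Ref. [1], we compare two nearby Hamiltonians. Our perturbation couples $|0^k\rangle$ to $|1^k\rangle$ across an energy gap of order $\Lambda$. A weak field tilts each qubit only slightly, so the resonant part of this coupling is exponentially small in $k$. When $k\gg R$, the fields can close the gap, and we instead hide the coefficient in the phase of a strong coupling.

For random $H$, the threshold is the point at which the field pulls an eigenvalue out of the spectrum, a transition of Baik–Ben Arous–Péché type [14]. Below it we prove a form of eigenstate thermalization. Such results are known for a fixed Wigner or deformed Wigner model [15]. Here the bound must hold for all fields at once, including those that create degeneracies.

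*Discussions.* These results show that the strong-field assumption of Ref. [1] can be removed, and they quantify the cost of doing so. Several questions remain. The constants $1/30$ and $3$ are not optimized, and we do not know the exact exponential rate. Our protocols optimize evolution time, and we do not claim that their gate count or classical processing is efficient in $n$. The hard instances contain many Pauli terms, so sparse Hamiltonians may be easier. Finally, Theorem 3 does not say what happens above $\nu_c$ when the other coefficients are unknown.

---

# Supplemental Material

## Notations

Let $d=2^n$ and $\tau=d^{-1}\mathrm{Tr}$, so that $\lambda_P(H)=\tau(PH)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. We write $\langle A\rangle_u=\langle u|A|u\rangle$, and $E_i(A)$ for the eigenvalues of $A$ in increasing order. The set of traceless Hermitian operators of norm at most $\Lambda$ is $\mathcal H$. We label the support of $P$ by $1,\dots,k$. The average $\mathbb E_s$ is uniform over $\{\pm1\}^k$.

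## I. Recovering the coefficients

**Lemma S1.** *Let $S$ be a sum of $k$ independent uniform signs. There is a real polynomial $f$ with leading term $x^k/k!$ such that*

$$
\mathbb E\max_{|h|\le R}|f(S+h)|\le K_k .
$$

*Proof.* Suppose first that $R\ge k$. With $\mathsf T_k$ the Chebyshev polynomial, take

$$
f(x)=\frac2{k!}\Big(\frac{k+R}2\Big)^k\,\mathsf T_k\Big(\frac{x}{k+R}\Big).
$$

Since $k!\ge2(k/e)^k$, we have $|f(x)|\le[\frac e2(1+R/k)]^k\le K_k$ for $|x|\le k+R$.

Now suppose that $R\le k$, and define

$$
f(x)=\operatorname*{Res}_{u=0}\ \frac{e^{ux}}{\sinh^{k+1}(u)\,\cosh^{2R}(u/2)} .
$$

Expanding $e^{ux}$ shows that $f$ is a real polynomial with leading term $x^k/k!$. In the strip $|\mathrm{Im}\,u|\le\pi/2$, the function $\cosh(u/2)$ has positive real part. Its principal power is therefore analytic there, and $u=0$ is the only pole. For $|x|\le k+R$, the function above decays at least as fast as $e^{-|\mathrm{Re}\,u|}$. We may thus compute the residue by integrating along the two lines $u=y\pm i\pi/2$.

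On these lines, $|\sinh u|=\cosh y$ and $|\cosh(u/2)|^2=\frac12\cosh y$. Hence

$$
|f(x)|\le\frac{2^R}{\pi}\int_{-\infty}^{\infty}\frac{e^{xy}}{\cosh^{k+1+R}y}\,dy .
$$

Put $x=S+h$, and use $e^{hy}\le(2\cosh y)^R$ and $\mathbb Ee^{Sy}=\cosh^ky$. This gives

$$
\mathbb E\max_{|h|\le R}|f(S+h)|\le\frac{4^R}{\pi}\int_{-\infty}^\infty\frac{dy}{\cosh y}=4^R .
$$

Finally, $4^{R/k}\le1+3R/k$ by convexity. ∎

**Proposition S1.** *Equation (1) holds. With $f$ from Lemma S1, all $H,H'\in\mathcal H$ satisfy*

$$
\tau\big|f\big((H+B_s)/\nu\big)\big|\le K_k\quad\text{for every }s, \tag{2}
$$

$$
|\lambda_P(H)-\lambda_P(H')|\le K_k\max_{s,i}|E_i(H+B_s)-E_i(H'+B_s)| . \tag{3}
$$

*Proof.* Expand $(H+B_s)^m$. A term survives averaging against $\chi(s)$ only if every $s_j$ occurs an odd number of times. For $m<k$ there is no such term. For $m=k$ there are $k!$, each contributing $\nu^kP$. This proves (1).

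The eigenvalues of $B_s/\nu$, counted with multiplicity, have the law of $S$. By Weyl's inequality, $E_i(H+B_s)/\nu$ lies within $R$ of $E_i(B_s)/\nu$. Lemma S1 now gives (2).

Let $F'=f$ and $g(z)=\nu\,\mathbb E_s\chi(s)\,\tau F((zH+B_s)/\nu)$. Applying (1) to $zH$ gives $g'(z)=\tau(HP)$. Also $g(0)=0$, because the spectrum of $B_s$ does not depend on $s$. Therefore

$$
\lambda_P(H)=\frac{\nu}{d}\,\mathbb E_s\,\chi(s)\sum_iF\Big(\frac{E_i(H+B_s)}{\nu}\Big).
$$

Subtract the same formula for $H'$. The two arguments of $F$ in the $i$th term both lie within $R$ of $E_i(B_s)/\nu$. The mean value theorem and Lemma S1 give (3). ∎

## II. The learning protocols

### A. All coefficients

*Proof of Theorem 1, part 2.* We use the fields $B_s$ of all Pauli operators of weight at most $k$. There are at most $7^n$ such fields. Let $t_j=2^{j-J}t_J$ for $0\le j\le J$, where $t_J=2dK_k/\epsilon$ and $J\ge0$ is the least integer with $4(\Lambda+n\nu)t_0\le1$.

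For each field and time, prepare every product of Pauli eigenstates and measure in every product Pauli basis. These probabilities determine a channel linearly. Hence there is $\xi_n>0$ such that two channels whose probabilities agree within $4\xi_n$ differ by at most $d^{-2}$ as operators on Hilbert–Schmidt space. We allow SPAM errors that shift each probability by at most $\xi_n$.

At time $t_j$, take $O_n(J-j+\log(1/\delta))$ samples. By Hoeffding's inequality, all statistical errors at this time are at most $\xi_n$, except with probability $2^{j-J-1}\delta$. The total time is $O_n(t_J\log(1/\delta))$, and the number of experiments is $O_n((J+1)(J+\log(1/\delta)))$.

Output any $\hat H\in\mathcal H$ with terms of weight at most $k$ that matches all the data within $2\xi_n$. With probability at least $1-\delta$, the true $H$ is such a candidate. We condition on this event.

Fix a field $B$. Let $(E_i,v_i)$ and $(\hat E_i,\hat v_i)$ be orthonormal eigensystems of $H+B$ and $\hat H+B$. The matrix $|\langle v_i|\hat v_l\rangle|^2$ is doubly stochastic, so it is a convex combination of at most $d^2$ permutation matrices. After relabelling, we may therefore assume $|\langle v_i|\hat v_i\rangle|\ge1/d$ for every $i$.

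Put $x=(E_i-\hat E_i)-(E_l-\hat E_l)$. The operators $|v_i\rangle\langle v_l|$ and $|\hat v_i\rangle\langle\hat v_l|$ are eigenvectors of the two channels, and their overlap is at least $d^{-2}$ in modulus. Taking the matrix element of the channel difference between them gives $|e^{ixt_j}-1|\le1$. Thus $xt_j\in[-\pi/3,\pi/3]$ modulo $2\pi$ for all $j$.

We have $|x|t_0\le1$. If $|x|t_j\le\pi/3$, then $|x|t_{j+1}\le2\pi/3$, which forces $|x|t_{j+1}\le\pi/3$. By induction, $|x|\le\pi/(3t_J)$.

Both Hamiltonians are traceless, so averaging over $l$ gives $|E_i-\hat E_i|\le\pi/(3t_J)$. Sorting the two lists cannot increase their largest difference. Since $K_k$ increases with $k$, Eq. (3) bounds the error in each coefficient by $\epsilon/d$. The $\ell^2$-error is at most $\epsilon$. ∎

### B. One coefficient

We use robust frequency estimation ([16, Theorem 4.1], restated as [1, Theorem S1]). Let $|\theta|\le\eta$. Suppose that for any $t$ we can draw independent estimates of $\cos\theta t$ and $\sin\theta t$, each with error below $1/\sqrt8$ with probability at least $2/3$. Then $O(\log^2(\eta/\epsilon'))$ such estimates, at times summing to $O(1/\epsilon')$, determine $\theta$ with root-mean-square error $\epsilon'$.

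*Proof of Theorem 1, part 1.* First run part 2 with no weight restriction. It produces $\hat H\in\mathcal H$ such that $D=H-\hat H$ satisfies $\|D\|\le\eta:=C_nK_n\epsilon$, except with probability $\delta/2$. Choose $C_n\ge1$ large enough that this stage takes time at most $\epsilon^{-1}\log(1/\delta)$.

Let $|s,i\rangle$ be orthonormal eigenvectors of $\hat H+B_s$, with eigenvalues $E_{s,i}$. Equation (1) for $\hat H$ gives the exact identity

$$
\lambda_P(D)=\sum_{s,i}w_{s,i}\langle s,i|D|s,i\rangle,\qquad w_{s,i}=2^{-k-n}\chi(s)f(E_{s,i}/\nu).
$$

By (2), $w:=\sum|w_{s,i}|\le K_k$. It remains to estimate $\theta=\lambda_P(D)/w\in[-\eta,\eta]$.

Prepare an ancilla in $|+\rangle$. A *step* of duration $t$ consists of the following operations.

1. Draw $(s,i)$ with probability $|w_{s,i}|/w$, and draw $i'$ uniformly and independently.
2. Apply a controlled unitary that takes the system from $|0^n\rangle$ to $|s,i\rangle$ if the ancilla is $0$, and to $|s,i'\rangle$ if it is $1$. Exchange the two roles if $w_{s,i}<0$.
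3. Evolve under $H+B_s$ for time $t$.
4. Apply $e^{i(\hat H+B_s)t}$, undo the controlled unitary, and reset the system.

Let $U=e^{i(\hat H+B_s)t}e^{-i(H+B_s)t}$. Duhamel's formula gives $\|U-I\|\le\eta t$. For each eigenvector $v$ of $\hat H+B_s$, it also gives $|\langle U\rangle_v-1+it\langle D\rangle_v|\le\eta^2t^2/2$.

If $v_0$ and $v_1$ are the two prepared states, the step therefore multiplies the ancilla coherence by $1-it(\langle D\rangle_{v_0}-\langle D\rangle_{v_1})$, up to an error of at most $2\eta^2t^2$. The contribution of $i'$ averages to zero because $D$ is traceless. The averaged multiplier $z$ thus satisfies $|z|\le1$ and $|z-e^{-i\theta t}|\le3\eta^2t^2$.

Now divide a total duration $t$ into $N=\lceil30\eta^2t^2\rceil$ independent steps. The resulting multiplier is within $1/10$ of $e^{-i\theta t}$. A constant number of repetitions, each ending with a Pauli measurement of the ancilla, supplies the estimates needed for robust frequency estimation.

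Run that procedure with $\epsilon'=\epsilon/(3K_k)$, take the median $\hat\theta$ of $O(\log(1/\delta))$ runs, and output $\lambda_P(\hat H)+w\hat\theta$. The error is at most $\epsilon$, except with probability $\delta/2$. The time is $O(K_k\epsilon^{-1}\log(1/\delta))$ with an absolute constant. Since $\eta/\epsilon'$ is bounded in terms of $n$ and $R$, each run has $O_{n,R}(1)$ steps. ∎

## III. The total evolution time lower bound

### A. Distinguishing two Hamiltonians

The next two lemmas are versions of arguments in Refs. [1–4].

**Lemma S2.** *Suppose $\|e^{-i(H+B)t}-e^{-i(H'+B)t}\|\le a+bt$ for all admissible $B$ and all $t\ge0$. Then any protocol that distinguishes $H$ from $H'$ with success probability $2/3$ has $aL+bT\ge1/3$.*

*Proof.* Pad the protocol to exactly $L$ evolutions. Let hybrid $j$ use $H$ for the first $j$ evolutions and $H'$ for the rest. Before evolution $j$, hybrids $j-1$ and $j$ have the same classical history, distributed as under $H$. Given this history, the field and the duration $t_j$ are fixed. The total variation distance between their outputs is thus at most $a+b\,\mathbb E_Ht_j$. These bounds sum to at most $aL+bT$, whereas success requires a distance of at least $1/3$. ∎

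**Lemma S3.** *Fix Hermitian operators $H,V$ and numbers $\kappa,\Delta>0$. For each admissible $B$, write $V$ in an eigenbasis of $H+B$. Let $V_0$ retain a symmetric set of its entries, including all those with $|E_x-E_y|\le\Delta$. Suppose $\|V_0\|\le\kappa$ for every $B$. Then distinguishing $H$ from $H+\alpha V$ with $L=o(1/\alpha)$ requires $\liminf_{\alpha\to0}\alpha T\ge1/(3\kappa)$.*

*Proof.* Let $A=H+B$ and $V_1=V-V_0$. Define $G_{xy}=i(V_1)_{xy}/(E_x-E_y)$ on the entries not retained, and $G_{xy}=0$ otherwise. Then $G$ is Hermitian, $i[G,A]=V_1$, and $\|G\|\le\|V\|_2/\Delta$. Taylor's theorem gives

$$
\|e^{i\alpha G}Ae^{-i\alpha G}-A-\alpha V_1\|\le\alpha^2\|V\|_2^2/\Delta. \tag{4}
$$

Conjugation by $e^{i\alpha G}$ changes $e^{-iAt}$ by at most $2\alpha\|G\|$. So Lemma S2 applies with $a=2\alpha\|V\|_2/\Delta$ and $b=\alpha\kappa+\alpha^2\|V\|_2^2/\Delta$. Now let $\alpha\to0$. ∎

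### B. Proof of Theorem 2

Single-qubit rotations preserve admissibility, so we may take $P=\sigma_1^x\cdots\sigma_k^x$. A protocol of precision $\epsilon$ distinguishes any two Hamiltonians in $\mathcal H$ whose coefficients $\lambda_P$ differ by $3\epsilon$.

For an integer $1\le m\le\min\{k,R/5\}$, define

$$
H^{(m)}=h\sum_{j\le m}\sigma_j^z,\qquad h=\frac{4\Lambda}{5m},\qquad r=\frac\nu h=\frac{5m}{4R}\le\frac14 .
$$

In an admissible field, qubit $j\le m$ has energies $\pm h_j$ with $|h_j-h|\le\nu$. Its axis makes an acute angle $\theta_j$ with $\hat z$, where $\sin\theta_j\le r$. A measurement of $|0\rangle$ or $|1\rangle$ along this axis gives the flipped outcome with probability $p_j=\sin^2(\theta_j/2)$. We have $p_j\le p$, where $p<1/2$ solves $4p(1-p)=r^2$. In particular, $p\le0.26\,r^2$.

*Case 1: $k\le R/5$.* Take $m=k$, $H=H^{(k)}$ and $V=|0^k\rangle\langle1^k|+|1^k\rangle\langle0^k|$. Then $\lambda_P(V)=2^{1-k}$, and $H+\alpha V\in\mathcal H$ for small $\alpha$. The other qubits contribute the same tensor factor to both evolutions, so we may omit them.

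Let $E$ and $E'$ be independent outcomes of measuring $H+B$ in $|0^k\rangle$ and $|1^k\rangle$. Then $-E'$ has the same law as $E$. Choose $\beta$ by $e^{\beta h}=2/r$, so that $e^{\beta\nu}=(2/r)^r\le8^{1/4}$. Each qubit contributes to $\mathbb Ee^{-\beta E}$ the factor

$$
(1-p_j)e^{-\beta h_j}+p_je^{\beta h_j}\le1.04\,r\cosh(\beta\nu)\le1.2\,r .
$$

By Markov's inequality, $\Pr[|E-E'|\le\nu]\le8^{1/4}(1.2r)^{2k}$.

This probability is exactly the squared Frobenius norm of the part of $|0^k\rangle\langle1^k|$ that connects energies within $\nu$ of each other. Lemma S3 therefore applies with $\Delta=\nu$ and $\kappa=3(1.2r)^k$. Taking $\alpha=3\cdot2^{k-1}\epsilon$ gives

$$
\liminf\epsilon T\ge\frac2{27}(2.4r)^{-k}=\frac2{27}\Big(\frac R{3k}\Big)^k .
$$

Since $R/k\ge5$, we have $R/3k\ge1+R/30k$, and the claim follows.

In the remaining cases we prove $\liminf\epsilon T\ge e^{R/30}/30$, which implies the claim.

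*Case 2: $k>R/5$ and $R\ge5e$.* Take $m=\lfloor R/5e\rfloor$, so that $4r\le1/e$. With $g=\Lambda/5$, define

$$
H_\phi=H^{(m)}+g\big(e^{i\phi}|0^m\rangle\langle1^m|+e^{-i\phi}|1^m\rangle\langle0^m|\big)\,\sigma^x_{m+1}\cdots\sigma^x_k .
$$

Then $H_\phi\in\mathcal H$ and $\lambda_P(H_\phi)=2^{1-m}g\cos\phi$.

Given $B$, let $\Pi$ project onto the states in which more than half of the first $m$ qubits point along their tilted axes. It commutes with $H^{(m)}+B$, whatever the fields on the other qubits. The Chernoff bound shows that at least $m/2$ flips occur with probability at most $[4p(1-p)]^{m/2}=r^m$. Hence

$$
\|(I-\Pi)|0^m\rangle\|\le r^{m/2},\qquad\|\Pi|1^m\rangle\|\le r^{m/2}.
$$

The unitary $U=e^{i\alpha\Pi}$ thus multiplies $|0^m\rangle$ by $e^{i\alpha}$ and fixes $|1^m\rangle$, each up to an error $\alpha r^{m/2}$. Consequently,

$$
\|U(H_\phi+B)U^\dagger-(H_{\phi+\alpha}+B)\|\le4g\alpha r^{m/2}.
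$$

Since $\|U-I\|\le\alpha$, Lemma S2 applies with $a=2\alpha$ and $b=4g\alpha r^{m/2}$. Take $\phi=\pi/2$ and choose $\alpha$ by $2^{1-m}g\sin\alpha=3\epsilon$. We obtain

$$
\liminf\epsilon T\ge\frac{(4r)^{-m/2}}{18}\ge\frac{e^{m/2}}{18}\ge\frac{e^{R/30}}{30}.
$$

*Case 3: $R<5e$.* Compare $0$ with $3\epsilon P$. Lemma S2 with $a=0$ and $b=3\epsilon$ gives $\epsilon T\ge1/9\ge e^{R/30}/30$. ∎

## IV. Random Hamiltonians

We choose units with $\Lambda=2$, so that $H=W$ and $\nu_c=1/n$. In this section, constants may depend on $\gamma$, and $n$ is sufficiently large in terms of $\gamma$. In a Frobenius-orthonormal basis of Hermitian matrices, $W$ has independent $N(0,1/d)$ coordinates. Besides standard Gaussian concentration, we use two known results. Both hold for every deterministic Hermitian $A_0$.

- **Density of states** [17, Theorem 1]. The expected number of eigenvalues of $W+A_0$ in an interval of length $l$ is at most $Cdl$, with $C$ absolute.
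- **Spectral edge** [18, Corollary 2.3, with Lehner's formula (1.6) there]. Except with probability $e^{-\sqrt d}$,
$$
|\lambda_{\max}(W+A_0)-\ell(A_0)|\le d^{-1/5},\qquad \ell(A_0)=\inf_{\omega>\lambda_{\max}(A_0)}\big[\omega+\tau\big((\omega-A_0)^{-1}\big)\big]. \tag{5}
$$
This is the cited bound with $\tilde v=d^{-1/4}$, $\sigma_*=d^{-1/2}$, $t=d^{1/4}$ and $\mathbb E[WMW]=\tau(M)I$.

In Secs. IV A–C we assume $n\nu\le1-\gamma$. Every admissible $B$ then has $\|B\|\le1-\gamma$ and $\tau(B^2)\le1/n$. Set

$$
N_k=\sum_{j=0}^{k}\binom nj,\qquad\kappa=\max\Big\{\frac{4}{\gamma^2N_k},\,2^{-n/13}\Big\},\qquad\eta=\kappa^5 .
$$

Note that $\kappa\to0$ uniformly in $k$, and that $d\kappa^{12}\ge2^{n/13}$.

Fix $0<\zeta\le\gamma^2/8$ so small that both roots of $x^2-E'x+c_0$ have modulus at least $\rho=1-\gamma/2$ whenever $|E'|\le2+3\zeta$ and $|c_0-1|\le\zeta$. This is possible because the roots lie on the unit circle when $\zeta=0$.

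### A. A probability measure on the sphere

Fix $P$, an admissible $B$, and an energy $|E|\le2+\zeta$. Let $du$ be the uniform probability measure on the unit sphere of $\mathbb C^d$. Define a probability measure $\mu$ and a set $\mathcal A$ by

$$
\mu(du)\propto e^{d\varphi(u)}du,\qquad\varphi(u)=E\langle B\rangle_u+\tfrac12\langle B\rangle_u^2-\langle B^2\rangle_u,\qquad\mathcal A=\{u:|\langle P\rangle_u|>2\kappa\}.
$$

We will see that $\mu$ describes the approximate eigenvectors of $W+B$. We use the following consequence of radial integration twice. If $\psi$ is a centered complex Gaussian vector with covariance proportional to $M^{-1}$, then its direction $\psi/\|\psi\|$ has density

$$
\det M\ \langle M\rangle_u^{-d}. \tag{6}
$$

**Lemma S4.** *We have $\mu(\mathcal A)\le Ce^{-cd\kappa^2}$.*

*Proof.* Write $b=\langle B\rangle_u$.

*Step 1: $b$ is small.* Let $\Pi$ be the spectral projector for $|B|>n^{-1/4}$. Its rank $m$ is at most $d/\sqrt n$. Put $q=\langle\Pi\rangle_u$ and write $\langle B^2\Pi\rangle_u=q\beta^2$ with $0\le\beta\le1-\gamma$. By Cauchy–Schwarz, $|b|\le q\beta+n^{-1/4}$. Since $2\beta-\beta^2\le1-\gamma^2$,

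$$
\varphi(u)\le(2+\zeta)q\beta+\tfrac12q^2-q\beta^2+o(1)\le q+\tfrac12q^2-\tfrac12\gamma^2q+o(1).
$$

Under $du$, the variable $q$ has the $\mathrm{Beta}(m,d-m)$ law, or vanishes if $m=0$. Using $q+q^2/2\le\min\{3/2,-\log(1-q)\}$, we get

$$
\int e^{d(q+q^2/2)}du\le e^{3(m+1)/2}\int(1-q)^{-(d-m-1)}du=e^{3(m+1)/2}\binom{d-1}{m}=e^{o(d)}.
$$

By Jensen's inequality, $\int e^{d\varphi}du\ge e^{-d/n}$. If $|b|>\zeta$, then $q\ge\zeta/2$. Together these bounds give $\mu(|b|>\zeta)\le e^{-cd}$.

*Step 2: removing the square.* For $y\sim N(0,1/d)$ we have $e^{db^2/2}=\mathbb E_ye^{dyb}$. When $|b|\le\zeta$, the range $|y|\le2\zeta$ supplies at least half of this expectation. Therefore

$$
\mu(\mathcal A\cap\{|b|\le\zeta\})\le2\max_{|E'|\le2+3\zeta}\mu_{E'}(\mathcal A),
$$

where $\mu_{E'}$ is the probability measure proportional to $e^{-d\langle B^2-E'B\rangle_u}du$.

*Step 3: comparison with a Gaussian.* Let $M=c_0-E'B+B^2$ with $|c_0-1|\le\zeta$. Then $M\succeq\gamma^2-4\zeta\ge\gamma^2/2$. Also $\tau(M^{-1})=1/c_0+o(1)$, because $\tau(B^2)\to0$. We can thus choose $c_0$ so that $\tau(M^{-1})=1$.

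Let $\psi$ be a centered complex Gaussian vector with covariance $M^{-1}/d$. By (6), the density of $\mu_{E'}$ relative to the law of its direction is proportional to $(xe^{1-x})^d$, where $x=\langle M\rangle_u$. This function is at most one everywhere.

Both $\langle\psi|M|\psi\rangle$ and $\|\psi\|^2$ have mean one and variance $O(1/d)$. So with probability at least $1/2$ we have $x=1+O(d^{-1/2})$, and then $(xe^{1-x})^d\ge c$. The normalized relative density is therefore bounded, and

$$
\mu_{E'}(\mathcal A)\le C\Pr\big[|\langle\psi|P|\psi\rangle|>2\kappa\|\psi\|^2\big].
$$

Step 4 shows that $|\tau(PM^{-1})|\le\kappa$. Each form $\langle\psi|(\pm P-2\kappa)|\psi\rangle$ then has mean at most $-\kappa$. It is a sum of $d$ independent exponential variables with weights $O(1/d)$. By Bernstein's inequality, it is positive with probability at most $e^{-cd\kappa^2}$.

*Step 4: the mean.* By the choice of $\zeta$, the coefficient of $x^j$ in $(c_0-E'x+x^2)^{-1}$ has modulus at most $(j+1)\rho^{-j-2}$. The series converges on the spectrum of $B$.

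The function $\tau(Pe^{tB})$ factorizes over qubits. Its Taylor coefficients $\tau(PB^j)/j!$ are bounded in modulus by those of $\sinh^k(\nu t)\cosh^{n-k}(\nu t)$. Since $(j+1)!\,\rho^{-j-2}=\int_0^\infty t^{j+1}e^{-\rho t}dt$, summing over $j$ gives

$$
|\tau(PM^{-1})|\le\int_0^\infty te^{-\rho t}\sinh^k(\nu t)\cosh^{n-k}(\nu t)\,dt .
$$

With $z=\tanh\nu t\in[0,1)$, the hyperbolic factor equals $e^{n\nu t}z^k/(1+z)^n$. By the binomial theorem, this is at most $e^{n\nu t}/N_k$. The integral is therefore at most $(\rho-n\nu)^{-2}/N_k\le\kappa$. ∎

### B. Approximate eigenvectors

The next lemma is a first-moment argument in the spirit of the Kac–Rice formula.

**Lemma S5.** *Let $A=W+B-E$. With probability at least $1/2$, there is no unit vector $v$ with $\|Av\|\le\eta$ and $|\langle P\rangle_v|>3\kappa$.*

*Proof.* Put $Q=A^2+\eta^2$. For a subset $\mathcal S$ of the sphere, define

$$
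Z(\mathcal S)=\int_{\mathcal S}\mathbf 1\big[\|Au\|\le\sqrt\eta\,\big]\,\langle Q\rangle_u^{-d}\,du .
$$

By (6), $Z(\text{sphere})\le1/\det Q$.

*An upper bound on $Z(\mathcal A)\det Q$.* For fixed $u$, the vector $Wu$ is Gaussian on the real space $\{y:\langle u|y\rangle\in\mathbb R\}$. Its density is proportional to $\exp(-d\|y\|^2+\frac d2\langle u|y\rangle^2)$. Substitute $y=(E-B)u+\xi$, so that $\xi=Au$. For $\|\xi\|\le\sqrt\eta$, the exponent is $d[\varphi(u)-E^2/2+O(\sqrt\eta)]$. Moreover, $\langle Q\rangle_u=\|\xi\|^2+\eta^2$, so the remaining integral over $\xi$ does not depend on $u$. Comparing $\mathcal A$ with the whole sphere gives

$$
\mathbb EZ(\mathcal A)\le e^{O(d\sqrt\eta)}\,\mu(\mathcal A)\,\mathbb E[1/\det Q].
$$

The gradient of $\log\det Q$ in $W$ is $2AQ^{-1}$, which has Frobenius norm at most $\sqrt d/\eta$. Gaussian concentration gives $\mathbb E[\det Q]\,\mathbb E[1/\det Q]\le e^{1/\eta^2}$. The density-of-states bound gives $\mathbb E[\eta\,\tau(Q^{-1})]=O(1)$.

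Apply Markov's inequality, at ten times the mean, to each of $Z(\mathcal A)$, $\det Q$ and $\tau(Q^{-1})$. Both $d\sqrt\eta$ and $\eta^{-2}$ are $o(d\kappa^2)$. By Lemma S4, with probability at least $0.7$ we have

$$
Z(\mathcal A)\det Q\le e^{-c'd\kappa^2},\qquad\eta\,\tau(Q^{-1})\le C_0^2, \tag{7}
$$

for constants $c',C_0>0$.

*A lower bound if $v$ exists.* Suppose that (7) holds and that $v$ is as in the statement. Let $\psi$ be a centered complex Gaussian vector with covariance $\eta Q^{-1}/d$. Then $\mathbb E\|\psi\|^2\le C_0^2$ and $\mathbb E\|A\psi\|^2\le\eta$. So the set

$$
\mathcal C=\{\psi:\|\psi\|\le2C_0,\ \|A\psi\|\le2\sqrt\eta\}
$$

has probability at least $1/2$. Let $a=8C_0/\kappa$. Since $\mathcal C=-\mathcal C$, shifting the Gaussian density gives

$$
\Pr[\psi\in av+\mathcal C]\ge\tfrac12\exp\big(-da^2\langle Q\rangle_v/\eta\big)\ge\tfrac12e^{-2da^2\eta}=\tfrac12e^{-O(d\kappa^3)}.
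$$

The direction $u$ of any vector in $av+\mathcal C$ satisfies $\|u-v\|\le4C_0/a=\kappa/2$, so $u\in\mathcal A$. It also satisfies $\|Au\|\le(a\eta+2\sqrt\eta)/(a/2)\le\sqrt\eta$. By (6), it follows that $Z(\mathcal A)\det Q\ge\frac12e^{-O(d\kappa^3)}$. This contradicts (7), because $\kappa\to0$ and $d\kappa^2\to\infty$. ∎

### C. Below the critical field

*Proof of Theorem 3, part 1.* Consider

$$
\Phi=\max_{\|v\|=1}\Big(|\langle P\rangle_v|-\eta^{-1}\|(W+B-E)v\|\Big).
$$

This function is $\eta^{-1}$-Lipschitz in each of $W$, $B$ and $E$, in operator norm. By Lemma S5, $\Phi\le3\kappa$ with probability at least $1/2$. Gaussian concentration then gives $\Pr[\Phi>4\kappa]\le e^{-d\kappa^{12}/2}$.

The admissible fields and the energies $|E|\le2+\zeta$ form a set of dimension $3n+1$. It has a net of mesh $\eta\kappa$ with $e^{O(n^2)}$ points. Take a union bound over the net and over $P$. With probability tending to one, $\Phi\le6\kappa$ for all $P$, $B$ and $E$ simultaneously.

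Choosing $\omega=1$ in (5) shows that $\ell(\pm B)\le2+\tau(B^2)/\gamma=2+o(1)$. Since $-W$ has the same law as $W$, the same net gives $\|W+B\|\le2+\zeta$ for all admissible $B$, again with probability tending to one.

Fix $W$ with both properties, and take any admissible $B$. Split the spectrum of $W+B$ into clusters at every gap larger than $\Delta=\eta\kappa/d$. Each cluster has width at most $\eta\kappa$. Taking $E$ in the cluster, the bound on $\Phi$ shows that $|\langle P\rangle_v|\le7\kappa$ for every unit vector $v$ in its spectral subspace.

The block-diagonal part of $P$ with respect to the clusters therefore has norm at most $7\kappa$. Lemma S3 gives $\liminf\epsilon T\ge1/(21\kappa)$, as claimed. ∎

### D. Above the critical field

We obtain eigenvector information by perturbing the largest eigenvalue, a device also used in Ref. [18].

*Proof of Theorem 3, part 2.* We may reduce the field so that $n\nu=\beta:=1+\gamma$. Let $B=\nu\sum_{j\le n}\sigma_j$, where $\sigma_j$ is the factor of $P$ for $j\le k$ and is $\sigma^z_j$ otherwise. Then $B$ commutes with $P$, and

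$$
\lambda_{\max}(B)=\beta,\qquad\lambda_{\max}(B-\nu P)=\beta-\nu .
$$

Let $\Pi$ be the spectral projector for $|B|\le\gamma/2$. By Hoeffding's inequality, $\tau(I-\Pi)\le2e^{-cn}$. Define $g(\omega)=\omega+\tau(\Pi(\omega-B)^{-1})$, with the inverse taken on the range of $\Pi$. For $\omega\ge\beta-\nu$, its derivative is at least $c_1=1-(1+\gamma/4)^{-2}>0$. Dropping the positive contribution of $I-\Pi$ in (5) gives $\ell(B)\ge g(\beta)$.

To bound $\ell(B-\nu P)$ from above, take $\omega=\beta-\nu/2$. The range of $I-\Pi$ contributes at most $4e^{-cn}/\nu=o(\nu)$. On the range of $\Pi$, the perturbation changes the trace by

$$
-\nu\,\tau\big(P\,\Pi(\omega-B)^{-2}\big)+O(\nu^2).
$$

This is $o(\nu)$, because $\tau(P)=0$ and $\tau(B^2)\to0$. Hence $\ell(B)-\ell(B-\nu P)\ge c_1\nu/3$.

Apply (5) with a union bound over $P$. With probability tending to one, a top eigenvector $v$ of $W+B$ satisfies

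$$
\nu\langle P\rangle_v\ge\lambda_{\max}(W+B)-\lambda_{\max}(W+B-\nu P)\ge c_1\nu/4 .
$$

Let $\bar P$ be the block-diagonal part of $P$ with respect to the eigenspaces of $W+B$. It is traceless, so its extreme eigenvalues differ by some $\Gamma\ge c_1/4$. The construction in (4), with $V_0=\bar P$, gives

$$
W+B+\epsilon P=e^{i\epsilon G}(W+B+\epsilon\bar P)e^{-i\epsilon G}+O(\epsilon^2)
$$

as $\epsilon\to0$ with $W$ fixed. At $t=\pi/(\Gamma\epsilon)$, the unitary $e^{i(W+B)t}e^{-i(W+B+\epsilon P)t}$ therefore converges to $e^{-i\pi\bar P/\Gamma}$.

This limit maps the equal superposition of two extreme eigenvectors of $\bar P$ to an orthogonal state. With that input, one evolution of duration at most $4\pi/(c_1\epsilon)$ distinguishes the two Hamiltonians with probability tending to one. ∎
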